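# Finite convergence of a one-stage semidefinite hierarchy for generically perturbed min-max and set-membership estimation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional central and robust projection estimates solve nonconvex polynomial min-max problems. We study a hierarchy for such problems in which each relaxation is one semidefinite program, and we prove that it generically returns the exact value and minimizer at a finite order. The feasible sets are assumed to have ball constraints and to satisfy a constraint qualification, which must be linear independence for an uncertainty set that depends on the parameter. For every polynomial cost in $\ell$ parameters, finite convergence holds after adding a generic linear function of the parameters and a generic polynomial of degree $\ell+1$ in the uncertain variables. In particular, it holds for generic costs of any degree at least $\ell+1$. In contrast with plain minimization, a degree condition is necessary: it fails on an open set of costs for each degree between $2$ and $\ell/2$ in the uncertain variables. For Euclidean conditional Chebyshev centers, degree two suffices. For robust least squares with box-bounded noise entering affinely, the linear term suffices.

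## I. INTRODUCTION

When measurement errors are known only through bounds, the data leave a whole set of possible parameter values, called the *feasible parameter set* (FPS). Set-membership estimation studies this set and the estimates drawn from it [1], [2]. Two of these are the conditional central estimate, which minimizes the worst-case parameter error over a model class [3], and the robust projection estimate, which minimizes the worst-case regression error.

Cerone, Lasserre, Piga and Regruto [4] observed that, for polynomial models, both are instances of one nonconvex min-max problem. Building on [5] (see also [6]), they approximate the inner maximum from above by a polynomial and then minimize that polynomial. Their guarantee is asymptotic. This cannot be improved in general, because the worst-case cost often has a kink at its minimizer, where no smooth majorant can touch it.

Much more is known for plain minimization. Using results of Scheiderer [7] and Marshall [8], Nie [9] proved that the moment hierarchy [10] is generically exact at a finite order. Huang and Nie [11] treat matrix constraints. We ask whether a comparable theorem holds for min-max problems.

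The closest earlier work is that of Bach [12]. He introduced a one-stage sum-of-squares (SOS) formulation over simple sets, proved asymptotic convergence in a basic setting, and observed finite convergence numerically. Hu, Klep and Nie [13] certify strict positivity under universally quantified constraints by integrating against a reference measure. Other semidefinite methods address mixed-strategy or bilinear games [14], [15], saddle points [16], polyhedral inner sets [17], or enclosing ellipsoids of the FPS [18]. Exchange methods such as [19] solve a sequence of polynomial programs. To our knowledge, none of these works proves generic finite convergence for nonconvex-nonconcave min-max problems.

Our hierarchy follows [12] in letting the moments of the uncertainty depend polynomially on the decision. Under the compactness and constraint qualification assumptions of Section II, we prove the following.

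1. For every cost and a generic linear tilt, the hierarchy is finitely convergent if and only if the ordinary moment hierarchy is finitely convergent for the inner maximization *at the optimal parameter* (Theorem 2). The inner maximizers may be degenerate or infinite in number.
2. If the inner constraints are also qualified, this condition holds after a further generic perturbation of degree $\ell+1$ in the uncertain variables, where $\ell$ is the number of parameters (Theorem 3).
3. This degree is optimal up to a factor of two (Theorem 4). At lower degrees the minimizing player can force a degenerate inner problem on an open set of costs.

The main idea is to build the adversary's reply to a nonoptimal decision from his *optimal* mixed strategy in a suitably tilted problem. Generic tilts of semialgebraic problems and proximal parametrizations are familiar in variational analysis, see [20]. Here they yield algebraic certificates.

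Section II states the problem. Section III presents the hierarchy and the results. Section IV gives two examples and Section V concludes. Three lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. The general min-max problem

Let $J$, $k_z$ and $d_\mu$ be real polynomials, and put

$$\mathcal M=\{\theta\in\mathbb R^\ell: k_z(\theta)\ge0,\ z=1,\dots,s\},\qquad \mathcal S_\theta=\{\alpha\in\mathbb R^T: d_\mu(\theta,\alpha)\ge0,\ \mu=1,\dots,M\}.$$

An equation is written as two inequalities. The problem of [4] is

$$\textbf{P1:}\qquad J^*=\min_{\theta\in\mathcal M}\widetilde J(\theta),\qquad \widetilde J(\theta)=\max_{\alpha\in\mathcal S_\theta}J(\theta,\alpha).$$

The inner maximizers are called the *worst cases* at $\theta$.

A system of constraints is *qualified* if it satisfies Abadie's condition: at each feasible point, every direction having nonnegative inner product with all active gradients is tangent to the set. This holds if the active constraints are affine. It also holds under the Mangasarian–Fromovitz condition, with or without equations.

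The following assumptions are in force throughout.

**Assumption 1.** The sets $\mathcal M$ and $\mathcal S_\theta$, $\theta\in\mathcal M$, are nonempty. Moreover $k_1=R_1^2-|\theta|^2$ and $d_1=R_2^2-|\alpha|^2$, with $R_1,R_2>0$.

**Assumption 2.** The constraints of $\mathcal M$ are qualified.

**Assumption 3.** One of the following holds.

* *Fixed case:* the $d_\mu$ do not depend on $\theta$. We then write $\mathcal S$ for $\mathcal S_\theta$.
* *Moving case:* for all $\theta\in\mathcal M$ and $\alpha\in\mathcal S_\theta$, the active gradients $\nabla_\alpha d_\mu$ are linearly independent. This excludes inner equations.

In both cases $\widetilde J$ is continuous on $\mathcal M$, so the minimum is attained.

*Generic* means outside a proper algebraic subset. Every semialgebraic set with empty interior lies in such a subset. We use the dimension theory of semialgebraic sets and the following standard fact [21].

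**Selection principle.** Suppose a semialgebraic system has a solution for each parameter in a semialgebraic set $U\subset\mathbb R^n$. Then a solution can be chosen as a semialgebraic function of the parameter. After removing a set of dimension less than $n$ from $U$, this function is analytic, and any finitely many prescribed semialgebraic conditions on it, such as signs and ranks, are locally constant.

### B. Conditional central estimation

Let $\mathcal D$ be the set of triples $\alpha=(\theta_\nu,\varepsilon_F,\varepsilon_y)$ of parameters and errors consistent with a polynomial model, the data and the error bounds. Its projection on $\theta_\nu$ is the FPS. The Euclidean conditional Chebyshev center solves P1 with

$$\mathcal S=\mathcal D,\qquad J=|\theta-\theta_\nu|^2. \tag{1}$$

### C. Robust conditional projection estimation

Let $\mathbf y$ be the measurements, $\mathcal F$ the polynomial model, and $\mathcal S$ the set of admissible errors. The robust least-squares projection estimate solves P1 with

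$$J=|\mathbf y-\mathcal F(\theta,\alpha)|^2. \tag{2}$$

Both problems belong to the fixed case. If the model class is given as a projection, as the FPS is, its auxiliary variables are counted among the outer variables $\theta$.

## III. A ONE-STAGE SEMIDEFINITE RELAXATION APPROACH

A *quadratic module* is a set of polynomials that contains $1$ and is closed under sums and multiplication by squares. It is *Archimedean* if it contains $R-|x|^2$ for some $R$. Its *positivity set* is the set where all its elements are nonnegative. An SOS matrix is a matrix $AA^{\mathsf T}$ with $A$ polynomial.

We use the theorem of Scherer and Hol [22]. Let $q_1,\dots,q_m$ generate an Archimedean quadratic module, and let the symmetric polynomial matrix $G$ be positive definite on its positivity set. Then $G=\Sigma_0+\sum_jq_j\Sigma_j$ with SOS matrices $\Sigma_j$. The scalar case is Putinar's theorem.

### A. Construction and convergence of the hierarchy

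Put $d_0=1$. Let $t$ be an integer with $2t\ge\deg_\alpha J$ and $2t\ge\deg_\alpha d_\mu$ for all $\mu$. Let $\mathbf m_\mu$ list the monomials in $\alpha$ of degree at most $t-\lceil\deg_\alpha d_\mu/2\rceil$. For a linear functional $y$ on $\mathbb R[\alpha]_{2t}$, the moment and localizing matrices are

$$\mathbf M_\mu(\theta,y)=y\big(d_\mu(\theta,\cdot)\,\mathbf m_\mu\mathbf m_\mu^{\mathsf T}\big),\qquad \mu=0,\dots,M.$$

If they are positive semidefinite, the ball constraint and the Cauchy–Schwarz inequality give

$$|y(\alpha^\beta)|\le R_2^{|\beta|}y(1),\qquad |\beta|\le2t. \tag{3}$$

Let $K_t(\theta)$ be the compact convex set of such $y$ with $y(1)=1$. It contains the evaluation $\delta_\alpha$ at each $\alpha\in\mathcal S_\theta$. The usual moment bound on the worst-case cost is

$$\widetilde J_t(\theta)=\max_{y\in K_t(\theta)}y(J(\theta,\cdot)).$$

By Putinar's theorem, $\widetilde J_t(\theta)\downarrow\widetilde J(\theta)$.

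Write $J=\sum J_{\beta\beta'}\theta^\beta\alpha^{\beta'}$ and fix $\Gamma>\sum|J_{\beta\beta'}|R_1^{|\beta|}R_2^{|\beta'|}$, so that $|\widetilde J_t|<\Gamma$. Introduce a cost variable $\gamma$, and put

$$x=(\gamma,\theta),\qquad X=[-\Gamma,\Gamma]\times\mathcal M.$$

Let $Q_r$ consist of the polynomial matrices of any size, including scalars, of the form

$$\Sigma_0+\sum_zk_z\Sigma_z+(\Gamma^2-\gamma^2)\Sigma_{s+1},$$

where the $\Sigma_j$ are SOS matrices in $x$ and every term has degree at most $2r$. Put $Q=\bigcup_{r\ge1}Q_r$.

A *response* of order $(t,r)$ is a polynomial map $x\mapsto L_x$ into the linear functionals on $\mathbb R[\alpha]_{2t}$ such that $\mathbf M_\mu(\theta,L_x)\in Q_r$ for all $\mu$. The relaxation of order $(t,r)$ is

$$\textbf{P2:}\qquad\rho_{t,r}=\sup\big\{\rho:\ \gamma-\rho-L_x(\gamma-J(\theta,\cdot))\in Q_r,\ \ L\text{ a response of order }(t,r)\big\}.$$

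The condition on $\mathbf M_0$ forces $\deg L\le2r$. All constraints are linear in $\rho$, the coefficients of $L$ and the Gram matrices. Hence P2 is one semidefinite program.

Let $\mathcal C_{t,r}$ be the cone of polynomials $q+L_x(\gamma-J)$ of degree at most $2r$, with scalar $q\in Q_r$ and $L$ as above. The union $\mathcal C_t=\bigcup_r\mathcal C_{t,r}$ is an Archimedean quadratic module.

A *dual solution* of P2 is a linear functional $\Lambda$ on $\mathbb R[x]_{2r}$ that is nonnegative on $\mathcal C_{t,r}$ and satisfies $\Lambda(1)=1$ and $\Lambda(\gamma)=\rho_{t,r}$. The ball constraints make $1$ an interior point of $\mathcal C_{t,r}$, and $\rho_{t,r}$ is bounded above by Theorem 1. A dual solution therefore exists by separation. The estimate returned by P2 is $\Lambda(\theta)$.

**Definition.** The relaxation $(t,r)$ is *exact* if $\rho_{t,r}=J^*$ and $\Lambda(\theta)$ solves P1 for every dual solution $\Lambda$. The hierarchy has *finite convergence* if there is $t_0$ such that, for each $t\ge t_0$, the relaxation $(t,r)$ is exact for all large $r$.

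We need two local notions.

* A *local response* at $\bar x$ is an analytic map $x\mapsto Y_x$, defined near $\bar x$, such that $\mathbf M_\mu(\theta,Y_x)=G_\mu(x)G_\mu(x)^{\mathsf T}$ with $G_\mu$ analytic for every $\mu$.
* A function has a *nondegenerate zero* at a point if its value and gradient vanish there and its Hessian is positive definite. A polynomial $f$ is *locally certified* at $\bar x$ by a quadratic module $\mathcal C$ if $f-q$ has a nondegenerate zero at $\bar x$ for some $q\in\mathcal C$.

**Lemma 1.** For every local response $Y$ at $\bar x$ there is a response $L$, with the same $t$, such that $L_x-Y_x=O(|x-\bar x|^4)$.

**Lemma 2.** Let $\mathcal C$ be an Archimedean quadratic module, not necessarily finitely generated, with positivity set $E$. Let $f\ge0$ on $E$ have finitely many zeros $x_1,\dots,x_m$ in $E$, where $m\ge0$. If $f$ is locally certified by $\mathcal C$ at each of them, then

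$$f-\epsilon\prod_{i=1}^m|x-x_i|^2\in\mathcal C\qquad\text{for some }\epsilon>0.$$

Lemma 2 is a form of the local-global criterion of [7], [8]. Both lemmas are proved in the Appendix.

**Theorem 1.** The positivity set of $\mathcal C_t$ is $E_t=\{x\in X:\gamma\ge\widetilde J_t(\theta)\}$. The minimum $J_t^*=\min_{\mathcal M}\widetilde J_t$ is attained, and

$$\rho_{t,r}\uparrow J_t^*\quad(r\to\infty),\qquad J_t^*\downarrow J^*\quad(t\to\infty).$$

*Proof.* For $x\in X$, the value $L_x$ of a response is a nonnegative multiple of an element of $K_t(\theta)$, by (3). So the elements of $\mathcal C_t$ are nonnegative on $E_t$.

Now let $\bar x=(\bar\gamma,\bar\theta)\in X\setminus E_t$, and choose $y\in K_t(\bar\theta)$ with $y(J(\bar\theta,\cdot))>\bar\gamma$. In the moving case, all $d_\mu(\bar\theta,\cdot)$ are positive on some small ball. Mixing $y$ with a little of the uniform measure on that ball makes all its matrices positive definite. In either case the constant map $y$ is a local response at $\bar x$. Lemma 1 gives an element of $\mathcal C_t$ that is negative at $\bar x$. Points outside $X$ are excluded by the generators of $Q$.

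Thus $E_t$ is the positivity set. It is compact, so the minimum is attained, and $\rho_{t,r}\le J_t^*$. Lemma 2 with $m=0$ gives $\gamma-\rho\in\mathcal C_t$ for every $\rho<J_t^*$. Finally, if $\theta^*$ solves P1, then $J^*\le J_t^*\le\widetilde J_t(\theta^*)\to J^*$. ∎

**Remark 1.** Fixing $\theta$ in the SOS identity of [4] shows that the majorant of degree $2t$ constructed there is at least $\widetilde J_t$ on $\mathcal M$. Hence $J_t^*$ is at least as good as the two-stage bound.

Suppose, in the fixed case, that P1 has a unique solution, interior to the box on which the majorant is valid, with two worst cases whose gradients $\nabla_\theta J$ differ. Then the two-stage bound exceeds $J^*$ at every order, since a majorant touching $\widetilde J$ there would have both gradients.

### B. Finite convergence under a linear tilt

The next lemma turns first-order optimality conditions for a family of problems into a second-order certificate for one member.

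**Lemma 3.** Let $E\subset\mathbb R^n$. Let $F(\xi,b)$ and $\Phi(\xi,b)$ be analytic near $(\bar\xi,0)\in\mathbb R^n\times\mathbb R^n$. Let $\xi(b)\in E$ be analytic, with $\xi(0)=\bar\xi$. Suppose that, in this neighborhood:

(a) $F(\xi,b)\ge0$ for $\xi\in E$, and $F(\xi(b),b)=0$;

(b) the mixed Hessian $\partial^2F/\partial\xi\,\partial b$ at $(\bar\xi,0)$ is the identity;

(c) $F(\cdot,b)-\Phi(\cdot,b)$ and its gradient vanish at $\xi(b)$.

Then there is a matrix $B$ such that $F(\xi,0)-\Phi(\xi,B(\xi-\bar\xi))$ has a nondegenerate zero at $\bar\xi$.

*Proof.* Take $\bar\xi=0$ and write $O_3$ for $O(|\xi|^3+|b|^3)$. By (a), $F(0,b)=\frac12b^{\mathsf T}Wb+O_3$ with $W\succeq0$. By (b),

$$F(\xi,b)-F(\xi,0)=b^{\mathsf T}\xi+\tfrac12b^{\mathsf T}Wb+O_3.$$

The function $F(\xi(b),\cdot)$ has a minimum at $b$. Thus $\nabla_bF(\xi(b),b)=0$, which gives $\xi(b)=-Wb+O(|b|^2)$. By (c), there is $C>0$ with

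$$|F-\Phi|\le C|\xi-\xi(b)|^2=C|\xi+Wb|^2+O_3.$$

Hence $F(\xi,0)-\Phi(\xi,b)$ has no constant or linear terms, and it is at least

$$-b^{\mathsf T}\xi-\tfrac12b^{\mathsf T}Wb-C|\xi+Wb|^2+O_3.$$

Choose $0<\epsilon<1/C$ and $B=-(W+\epsilon I)^{-1}$. For $b=B\xi$, the quadratic part of this lower bound is $\frac12b^{\mathsf T}Wb+(\epsilon-C\epsilon^2)|b|^2$, which is positive definite in $\xi$. ∎

For a worst case $\alpha$ at $\theta$, put $g(\theta,\alpha)=\nabla_\theta J$ in the fixed case. In the moving case, put

$$g(\theta,\alpha)=\nabla_\theta J+\sum_\mu\lambda_\mu\nabla_\theta d_\mu,$$

where $\lambda$ is the unique vector, supported on the active constraints, with $\nabla_\alpha J+\sum_\mu\lambda_\mu\nabla_\alpha d_\mu=0$. The following condition is classical in semi-infinite programming, see [23]. A proof is included in the Appendix.

**Lemma 4.** Let $\theta$ minimize $\widetilde J(\theta)+a^{\mathsf T}\theta$ on $\mathcal M$. There are worst cases $\alpha_0,\dots,\alpha_\ell$ at $\theta$, weights $w_i\ge0$ with sum one, and multipliers $\kappa_z\ge0$ such that

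$$a+\sum_iw_i\,g(\theta,\alpha_i)=\sum_z\kappa_z\nabla k_z(\theta),\qquad\kappa_zk_z(\theta)=0. \tag{4}$$

In the fixed case this holds for any nonempty compact inner set.

**Theorem 2.** Take any polynomial cost and add $a^{\mathsf T}\theta$ to it. All quantities below refer to the tilted problem.

(i) For generic $a$, P1 has a unique solution $\theta^*$, and the following holds for every $t$. The relaxation $(t,r)$ is exact for all large $r$ if and only if $\widetilde J_t(\theta^*)=\widetilde J(\theta^*)$.

(ii) In the fixed case, for each $t$ and generic $a$, the function $\widetilde J_t$ has a unique minimizer on $\mathcal M$. For all large $r$, we have $\rho_{t,r}=J_t^*$ and every dual solution returns that minimizer.

*Proof.* **Step 1: a family of optimal strategies.** Let $v(a)$ be the optimal value with tilt $a$. Apply the selection principle to a minimizer $\theta(a)$ together with the objects $\alpha_i(a)$, $w_i(a)$, $\kappa_z(a)$ of Lemma 4. Near a generic tilt, these functions and $v$ are analytic. The active set $I_i$ of $\alpha_i(a)$ is constant, and each $w_i$ and $\kappa_z$ is positive or identically zero.

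Absorb this tilt into $J$, so that it becomes $a=0$. Every minimizer is a supergradient of the concave function $v$ at $0$. Since $v$ is differentiable there, $\theta^*=\theta(0)$ is the only minimizer.

In the fixed case, put $\alpha_i(\theta,a)=\alpha_i(a)$. In the moving case, the implicit function theorem gives analytic maps $\alpha_i(\theta,a)$ near $(\theta^*,0)$ with

$$\alpha_i(\theta(a),a)=\alpha_i(a),\qquad d_\mu(\theta,\alpha_i(\theta,a))=0\quad(\mu\in I_i).$$

In both cases, the gradient of $\theta\mapsto J(\theta,\alpha_i(\theta,a))$ at $\theta(a)$ is $g(\theta(a),\alpha_i(a))$. Define

$$Y_{\theta,a}=\sum_iw_i(a)\,\delta_{\alpha_i(\theta,a)}.$$

Each product $w_i(a)\,d_\mu(\theta,\alpha_i(\theta,a))$ is positive or identically zero, so it has an analytic square root. Every $\mathbf M_\mu(\theta,Y_{\theta,a})$ is therefore of the form $GG^{\mathsf T}$ with $G$ analytic.

**Step 2: a local certificate.** Put $x^*=(J^*,\theta^*)$. For small $b=(b_0,b')\in\mathbb R\times\mathbb R^\ell$, let $a=b'/(1+b_0)$ and

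$$F(x,b)=(1+b_0)\big(\gamma+a^{\mathsf T}\theta-v(a)\big)=\gamma+b^{\mathsf T}x-(1+b_0)v(a),$$

$$\Phi(x,b)=(1+b_0)\Big(Y_{\theta,a}\big(\gamma-J(\theta,\cdot)\big)+\sum_z\kappa_z(a)k_z(\theta)\Big).$$

Let $E$ be the epigraph of $\widetilde J$ over $\mathcal M$, and let $x(b)=(v(a)-a^{\mathsf T}\theta(a),\,\theta(a))$. Conditions (a) and (b) of Lemma 3 hold. Moreover,

$$\frac{F-\Phi}{1+b_0}=Y_{\theta,a}(J(\theta,\cdot))+a^{\mathsf T}\theta-v(a)-\sum_z\kappa_z(a)k_z(\theta),$$

so (c) follows from (4). Hence, for some matrix $B$,

$$\gamma-J^*-\Phi(x,B(x-x^*))\quad\text{has a nondegenerate zero at }x^*. \tag{5}$$

After the substitution $b=B(x-x^*)$, the map $(1+b_0)Y_{\theta,a}$ is a local response for every $t$, and each $(1+b_0)\kappa_z(a)$ is the square of an analytic function. Replace the former by the response of Lemma 1, and the square roots by their quadratic Taylor polynomials. This changes (5) only by terms of order at least three. So $\gamma-J^*$ is locally certified at $x^*$ by every $\mathcal C_t$.

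**Step 3: a global certificate.** Suppose $\widetilde J_t(\theta^*)=J^*$. Then $\gamma-J^*$ is nonnegative on $E_t$ and vanishes only at $x^*$. By Lemma 2,

$$\gamma-J^*-\epsilon|x-x^*|^2\in\mathcal C_{t,r} \tag{6}$$

for some $\epsilon>0$ and all large $r$. Thus $\rho_{t,r}=J^*$. Every dual solution satisfies $\Lambda(|x-x^*|^2)=0$, and hence $\Lambda(x)=x^*$ by the Cauchy–Schwarz inequality.

Suppose instead that $\widetilde J_t(\theta^*)>J^*$. Then $\widetilde J_t>J^*$ on all of $\mathcal M$. By Theorem 1, $\rho_{t,r}>J^*$ for large $r$. This proves (i).

For (ii), apply Lemma 4 with inner set $K_t$ and cost $y(J(\theta,\cdot))$. By convexity, the mixture can be replaced by a single $y(a)\in K_t$. Select it analytically, with each matrix $\mathbf M_\mu(y(a))$ of locally constant rank. An analytic positive semidefinite matrix of constant rank has an analytic square root. The argument above now applies with $Y_{\theta,a}=y(a)$, and with $\widetilde J_t$ and $J_t^*$ in place of $\widetilde J$ and $J^*$. ∎

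**Remark 2.** Part (ii) gives a stopping rule in $r$. If $\Lambda(\theta)\in\mathcal M$ and $\widetilde J_t(\Lambda(\theta))=\rho_{t,r}$, then $\Lambda(\theta)$ minimizes $\widetilde J_t$ globally. In the fixed case, for almost every tilt, this test is eventually passed for each $t$. The test alone does not show that $t$ is large enough to give $J_t^*=J^*$.

Under one more hypothesis, $r$ need only grow linearly with $t$, and the lower bound $J^*$ has a certificate that involves no relaxation of the inner problem.

**Proposition 1.** In the fixed case, suppose that at each point of $\mathcal S$ some direction has positive inner product with all active gradients. For the generic tilts of Theorem 2(i), there are finitely many polynomial maps $\pi_i(x)$ and SOS polynomials $\sigma_i(x)$, and an $\epsilon>0$, such that

$$d_\mu(\pi_i(x))\in Q\ \text{ for all }i,\mu,\qquad\gamma-J^*-\epsilon|x-x^*|^2-\sum_i\sigma_i\big(\gamma-J(\theta,\pi_i(x))\big)\in Q. \tag{7}$$

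Consequently there is a constant $C$ such that the relaxation $(t,r)$ is exact whenever $\widetilde J_t(\theta^*)=J^*$ and $r\ge Ct$.

Polynomial extensions of inner solutions are also used in the exchange method of [19].

*Proof.* Put $\xi=x-x^*$. The atoms in (5) are analytic functions of $\xi$ with values in $\mathcal S$ and constant active sets. Let $\hat\alpha_i(\xi)$ be their quadratic Taylor polynomials, and let $e_i$ be the direction provided by the hypothesis at $\hat\alpha_i(0)$. With $R>\max_X|\xi|^2$, set

$$\psi=(1-|\xi|^2/R)^j\xi,\qquad\pi_i=\hat\alpha_i(\psi)+\eta|\psi|^2e_i.$$

Since $\psi=\xi+O(|\xi|^3)$, replacing the atoms by the $\pi_i$ preserves (5) for a small $\eta>0$ independent of $j$.

For an active constraint,

$$d_\mu(\pi_i)=\eta\,(\nabla d_\mu^{\mathsf T}e_i)\,|\psi|^2+O(|\psi|^3).$$

On $X$, the map $\psi$ vanishes only at $x^*$ and tends uniformly to zero as $j\to\infty$. For large $j$, each $d_\mu(\pi_i)$ is therefore positive on $X$, except possibly for a nondegenerate zero at $x^*$. It belongs to $Q$ by Lemma 2.

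Consider the quadratic module generated by the scalar elements of $Q$, the polynomials $\gamma-J(\theta,\pi_i)$, and all $\gamma-J(\theta,\alpha)$ with constant $\alpha\in\mathcal S$. Its positivity set is $\{x\in X:\gamma\ge\widetilde J(\theta)\}$, and it locally certifies $\gamma-J^*$ at $x^*$. Lemma 2 gives (7), after finitely many constant maps are added to the $\pi_i$.

Finally, $L=\sum_i\sigma_i\delta_{\pi_i}$ has matrices $\sum_i\sigma_i\,d_\mu(\pi_i)\,\mathbf m_\mu(\pi_i)\mathbf m_\mu(\pi_i)^{\mathsf T}$. They lie in $Q_{Ct}$ for an integer $C$ independent of $t$. Enlarging $C$ if necessary, (6) holds for $r\ge Ct$. ∎

No tilt is needed under the classical second-order conditions. Call a solution of a smooth program *regular* if it satisfies linear independence of the active gradients, strict complementarity and second-order sufficiency.

**Proposition 2.** Let P1 have a unique solution $\theta^*$, with finitely many worst cases, all regular. Let $\alpha_i(\theta)$ be their analytic continuations as local maximizers. Suppose $x^*=(J^*,\theta^*)$ is a regular solution of

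$$\min\{\gamma:\ \gamma-J(\theta,\alpha_i(\theta))\ge0\text{ for all }i,\ \ k_z(\theta)\ge0\text{ for all }z\}.$$

Then the hierarchy has finite convergence.

*Proof.* Let $c_j$ be the active constraints of this program and $w_j>0$ their multipliers. The function

$$\gamma-J^*-\sum_jw_j(1-Nc_j)^2c_j$$

and its gradient vanish at $x^*$. Its Hessian is that of the Lagrangian plus $4N\sum_jw_j\nabla c_j\nabla c_j^{\mathsf T}$, which is positive definite for large $N$. The $\alpha_i(\theta)$ have constant active sets, so this function can replace (5) in Steps 2 and 3.

The same computation locally certifies $J^*-J(\theta^*,\cdot)$ at each worst case, in the module generated by the $d_\mu(\theta^*,\cdot)$. By Lemma 2, $\widetilde J_t(\theta^*)=J^*$ for large $t$. ∎

### C. Generic exactness

It remains to treat the inner problem at $\theta^*$. Nie's genericity theorem does not apply directly, because $\theta^*$ depends on the cost and typically creates ties between worst cases.

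**Theorem 3.** Suppose the constraints of $\mathcal S_\theta$ are qualified, as is automatic in the moving case. Let $J$ be any polynomial, and assume one of the following:

(a) $D\ge\ell+1$;

(b) the fixed case holds, $\nabla_\theta J$ is affine in $\alpha$, and $D\ge2$.

Then, for generic $(a,p)\in\mathbb R^\ell\times\mathbb R[\alpha]_D$, the hierarchy for the cost $J+a^{\mathsf T}\theta+p(\alpha)$ has finite convergence.

*Proof.* Put $V=\mathbb R[\alpha]_D$. For $\theta\in\mathcal M$ and $p\in V$, define

$$h_\theta(p)=\max_{\mathcal S_\theta}\,\big(J(\theta,\cdot)+p\big),\qquad f_{\theta,p}=h_\theta(p)-J(\theta,\cdot)-p.$$

Let $Z_\theta(p)$ be the set of maximizers. The vector $g$ is now computed for the cost $J+p$.

Call a set $Z$ *thin* if it has at most $\ell+1$ points in case (a), or is affinely independent in case (b). For each point of a thin set, some polynomial of degree at most $D-1$ equals one there and zero at the other points. Multiplying it by affine functions gives the following property.

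(I) The evaluations at the points of a thin set $Z$ are linearly independent on $V$. An element of $V$ vanishing on $Z$ can have any prescribed gradient at one chosen point of $Z$.

**Step 1: for generic $(a,p)$, the set $Z_\theta(p)$ is thin at every minimizer $\theta$.** Otherwise, on some open set of pairs $(a,p)$, we can select analytically a minimizer $\theta$ and distinct worst cases $\alpha_1,\dots,\alpha_m$ with constant active sets. Here $m=\ell+2$ in case (a). In case (b), $m\le T+2$ and the points are affinely dependent.

The optimal value $v$ satisfies

$$v=J(\theta,\alpha_i)+a^{\mathsf T}\theta+p(\alpha_i)\qquad\text{for every }i.$$

Differentiate in a direction $\dot p\in V$. Inner stationarity and the constancy of the active sets give

$$\dot p(\alpha_i)=\dot v-\big(a+g(\theta,\alpha_i)\big)^{\mathsf T}\dot\theta,\qquad i=1,\dots,m. \tag{8}$$

So the restrictions of $V$ to these points form a space of dimension at most $\ell+1$. In case (a) this is impossible, since polynomials of degree $\ell+1$ interpolate arbitrary values at $\ell+2$ points.

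In case (b), (8) says that every quadratic agrees on these points with an affine function. The restrictions of affine functions then form an algebra that contains the constants and separates points. They are therefore all functions on the set, contradicting affine dependence.

**Step 2: local certification for fixed $\theta$.** Call $(\theta,p)$ *bad* if $Z_\theta(p)$ is thin and contains a point at which $f_{\theta,p}$ is not locally certified by the module generated by the $d_\mu(\theta,\cdot)$. This is a semialgebraic condition, because a local certificate needs only squares of polynomials of degree at most two.

Identify $V$ with its dual by an inner product. The function $h_\theta$ is convex, with

$$\partial h_\theta(p)=\operatorname{conv}\{\delta_\alpha:\alpha\in Z_\theta(p)\}.$$

Its proximal map $P_\theta:V\to V$ is characterized by

$$P_\theta(\omega)=p\iff\omega-p\in\partial h_\theta(p), \tag{9}$$

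and is the gradient of a convex function [24]. It is semialgebraic jointly in $(\theta,\omega)$.

We claim that, for each $\theta$, the set of $\omega$ with $(\theta,P_\theta(\omega))$ bad has empty interior. Suppose not. Near some $\omega_0$, the map $P_\theta$ is then analytic of constant rank, and we can select analytically an uncertified point $\alpha(\omega)$ and KKT multipliers $\lambda_\mu(\omega)$ for it. Each multiplier can be taken positive or identically zero.

Put $p_0=P_\theta(\omega_0)$. By the constant rank theorem, the kernel of the derivative $P_\theta'(\omega_0)$ is the tangent space to the fiber $p_0+\partial h_\theta(p_0)$. It therefore lies in the span of the evaluations at the points of $Z_\theta(p_0)$. Since $P_\theta'(\omega_0)$ is symmetric, its image contains every element of $V$ that vanishes on $Z_\theta(p_0)$.

By (I), there is a linear map $A:\mathbb R^T\to V$ such that the polynomial $P_\theta'(\omega_0)Ab$ has gradient $-b$ at $\alpha(\omega_0)$. Lemma 3 now applies with $E=\mathcal S_\theta$, $\xi(b)=\alpha(\omega_0+Ab)$, and

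$$F(\alpha,b)=f_{\theta,P_\theta(\omega_0+Ab)}(\alpha),\qquad\Phi(\alpha,b)=\sum_\mu\lambda_\mu(\omega_0+Ab)\,d_\mu(\theta,\alpha).$$

Replacing the square roots of the resulting multipliers by Taylor polynomials gives a local certificate at $\alpha(\omega_0)$. This contradiction proves the claim.

**Step 3: a dimension count.** Let $\mathcal N$ be the set of pairs $(\theta,n)$ with $\theta\in\mathcal M$ and $n$ in the cone of the active gradients $\nabla k_z(\theta)$. Partition $\mathcal M$ into finitely many semialgebraic manifolds with constant active sets. On each of them $n$ is a normal vector, so $\dim\mathcal N\le\ell$. By Step 2, the set

$$\mathcal B=\{(\theta,n,\omega):(\theta,n)\in\mathcal N,\ (\theta,P_\theta(\omega))\text{ is bad}\}$$

has dimension less than $\ell+\dim V$.

Map each point of $\mathcal B$ to the pair $(a,p)$ given by

$$p=P_\theta(\omega),\qquad\omega-p=\sum_{\alpha\in Z_\theta(p)}w_\alpha\delta_\alpha,\qquad a=n-\sum_{\alpha\in Z_\theta(p)}w_\alpha\,g(\theta,\alpha).$$

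The weights are unique by (I). This is therefore a semialgebraic map, and its image has empty interior. By (4) and (9), the image contains every $(a,p)$ that has a minimizer $\theta$ with $(\theta,p)$ bad.

**Step 4: conclusion.** For generic $(a,p)$, the polynomial $f_{\theta^*,p}$ has finitely many zeros on $\mathcal S_{\theta^*}$ and is locally certified at each. By Lemma 2 it belongs to the inner quadratic module. The inner moment bound at $\theta^*$ is thus exact for all large $t$.

The selection in Step 1 of Theorem 2 can be made jointly in $(a,p)$. So the conclusion of Theorem 2(i) also holds for generic $(a,p)$, and finite convergence follows. ∎

**Corollary 1.** Suppose the inner constraints are qualified. Let $\mathcal J$ be a finite-dimensional space of polynomials containing $\mathbb R[\alpha]_{\ell+1}$ and the linear forms in $\theta$. For example, $\mathcal J=\mathbb R[\theta,\alpha]_D$ with $D\ge\ell+1$. Then the hierarchy has finite convergence for generic $J\in\mathcal J$. Under the hypothesis of Proposition 1, the relaxation $(t,t^2)$ is exact for all large $t$, again for generic $J\in\mathcal J$.

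*Proof.* Consider the costs having a minimizer whose worst cases do not form a thin set, or are not all locally certified. They form a semialgebraic set. By the proof of Theorem 3, it meets every translate of $\{a^{\mathsf T}\theta+p:p\in\mathbb R[\alpha]_{\ell+1}\}$ in a set with empty relative interior. Hence it has empty interior. Make the selection of Theorem 2 jointly in $J\in\mathcal J$, and conclude as before. The last statement follows from Proposition 1. ∎

In the fixed case, Sard's theorem shows that generic inequality constraints have linearly independent active gradients. All qualification hypotheses of Corollary 1 then hold.

### D. The degree must grow with the number of parameters

**Theorem 4.** Let $D\ge2$, $D'\ge1$ and $\ell\ge2D$. Let $\mathcal M=[-1,1]^\ell$, described by its affine constraints and an inactive ball constraint, and let

$$\mathcal S=\{\alpha\in\mathbb R^2:1-|\alpha|^2\ge0,\ \alpha_1\ge0,\ \alpha_2\ge0\}.$$

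Among the costs of degree at most $D'$ in $\theta$ and at most $D$ in $\alpha$, there is a nonempty open set on which $J_t^*>J^*$ for every $t$. Finite convergence fails for all these costs.

*Proof.* Let $Z$ be the union of the two straight edges of $\mathcal S$. Let $\phi$ list the $2D$ monomials $\alpha_i^j$, with $i=1,2$ and $1\le j\le D$, each with its mean over $Z$ subtracted. A nonzero combination of these has mean zero on $Z$ and does not vanish identically there. Hence, for some $c>0$,

$$\max_Z\,e^{\mathsf T}\phi\ge c|e|\qquad(e\in\mathbb R^{2D}). \tag{10}$$

Every element of $\mathbb R[\alpha]_D$ is uniquely the sum of a constant, a combination $e^{\mathsf T}\phi$, and a multiple of $\alpha_1\alpha_2$.

Write $\theta=(\theta',\theta'')$ with $\theta'\in\mathbb R^{2D}$, and let $J$ be close to $\theta'^{\mathsf T}\phi(\alpha)-\alpha_1\alpha_2$. For each $\theta''$, the coefficient vector $e$ of $J(\theta,\cdot)$ is a function of $\theta'$ that is $C^1$-close to the identity. It vanishes at some $\bar\theta'$ near zero. At that point

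$$J(\bar\theta',\theta'',\alpha)=v-\alpha_1\alpha_2u(\alpha),\qquad u>0\text{ on }\mathcal S,$$

and the worst-case cost is $v$. By (10), if $J$ is close enough,

$$\widetilde J(\theta',\theta'')\ge v+\tfrac c2|\theta'-\bar\theta'|\qquad\text{on }\mathcal M.$$

So every solution $\theta^*$ of P1 satisfies $J^*-J(\theta^*,\cdot)=\alpha_1\alpha_2u$ with $u(0)>0$.

Suppose $J_t^*=J^*$. By Theorem 1, $\widetilde J_t(\theta^*)=J^*$ at some solution. The inner moment problem is strictly feasible, so its dual is attained without a gap. Thus

$$\alpha_1\alpha_2u=\sigma_0+\sigma_1\alpha_1+\sigma_2\alpha_2+\sigma_3(1-|\alpha|^2)$$

with SOS polynomials $\sigma_j$. Restricting to the edge $\alpha_2=0$ shows that $\alpha_2^2$ divides $\sigma_0$, $\sigma_1$ and $\sigma_3$. Likewise, $\alpha_1^2$ divides $\sigma_0$, $\sigma_2$ and $\sigma_3$. The right side is then $O(|\alpha|^3)$, contradicting $u(0)>0$. ∎

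### E. Application to the two estimators

**Corollary 2.** Under Assumptions 1 and 2, the following hold.

(i) If the constraints of $\mathcal D$ are qualified, the hierarchy for the conditional central problem (1) has finite convergence after adding a generic linear form in $\theta$ and a generic quadratic in $\alpha$.

(ii) In the robust projection problem (2), let $\mathcal F$ be affine in $\alpha$ and let $\mathcal S$ be the box $|\alpha_i|\le\Delta_i$. Replace the box constraints by $\alpha_i^2=\Delta_i^2$, and fix $t\ge T$. Then every $\rho_{t,r}$ is a lower bound on the optimal cost. After a generic linear tilt, the relaxation is exact for large $r$, and the test of Remark 2 certifies global optimality.

*Proof.* Part (i) is Theorem 3(b).

In (ii), the cost is convex in $\alpha$, so its maximum over the box is attained at a vertex. A polynomial that is nonnegative on the vertices agrees there with the square of a multilinear polynomial. The difference is a combination of the $\alpha_i^2-\Delta_i^2$, with no increase in degree. Hence $\widetilde J_t=\widetilde J$ for $t\ge T$, and Theorems 1 and 2 apply. ∎

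The perturbations can be arbitrarily small. If one is bounded in absolute value by $\epsilon$ on the feasible sets, the solution of the perturbed problem has original worst-case cost at most $J^*+2\epsilon$.

## IV. EXAMPLES

*Example 1.* Let the FPS and the model class both be $[-1,1]$, with $J=(\theta-\alpha)^2$. Then $\widetilde J=(1+|\theta|)^2$, $\theta^*=0$ and $J^*=1$. By Remark 1, the two-stage bound is never exact.

The constant response $L=\frac12(\delta_{-1}+\delta_1)$ gives

$$\gamma-1=L(\gamma-J)+\theta^2.$$

Since $\widetilde J_1(0)=1$, the relaxation $(1,1)$ is exact.

*Example 2.* This example shows why the worst cases must be allowed to move. Let the model class be the unit circle, with $k_1=1-|\theta|^2$ and $k_2=-k_1$. Let the FPS be the unit disc centered at $c=(\frac12,0)$. Thus $J=|\theta-c-\alpha|^2$ with $|\alpha|\le1$.

The solution is $\theta^*=(1,0)$, with $J^*=9/4$ and the single worst case $\alpha^*=(-1,0)$. On the circle, $J(\theta,\alpha^*)=\frac54+\theta_1$, which is *largest* at $\theta^*$. Every other fixed scenario has cost below $9/4$ near $\theta^*$. So no finite set of scenarios yields the value $J^*$.

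The response $L_x=\delta_{-\theta}$ has order $(1,1)$, and

$$\gamma-\tfrac94=L_x(\gamma-J)+|\theta-\theta^*|^2+3k_2,$$

$$\tfrac94-J(\theta^*,\alpha)=\tfrac32(1-|\alpha|^2)+\tfrac12|\alpha-\alpha^*|^2.$$

The relaxation $(1,1)$ is again exact.

## V. CONCLUSIONS

Under Assumptions 1–3 and a qualification of the inner constraints, a polynomial min-max problem with a generic cost of degree at least $\ell+1$ is solved exactly by one semidefinite program of the hierarchy. The degree threshold is correct up to a factor of two. The two estimation problems of Corollary 2 need only quadratic or linear perturbations.

Three questions remain open. We give no bound on the first exact order. Our stopping test certifies optimality for P1 itself only when the inner relaxation is known to be exact. Finally, parameter-dependent uncertainty sets that violate linear independence are not covered.

## APPENDIX

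### Proof of Lemma 1

We first construct a polynomial map $L^\circ$ whose matrices $A_\mu(\theta)=\mathbf M_\mu(\theta,L^\circ_\theta)$ are positive definite on $\mathcal M$, after restriction to suitable subspaces.

In the moving case, each $\mathcal S_\theta$ contains a ball on which all constraints are strict. The uniform measure on that ball has positive definite matrices at $\theta$ and at nearby parameters. Positive definiteness is an open condition, and it is convex in the functional. A partition of unity on $\mathcal M$, followed by uniform polynomial approximation, gives $L^\circ$.

In the fixed case, let $L^\circ$ be a relative interior point of $K_t$, and let $U_\mu$ be the range of $A_\mu$. For every functional in the span of $K_t$, the $\mu$-th matrix has range in $U_\mu$. By (3), $Y_x$ lies in this span, and so do its Taylor coefficients. The columns of $G_\mu$ also lie in $U_\mu$. We may therefore restrict all matrices to $U_\mu$, where $A_\mu$ is positive definite.

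Let $\hat Y$ and $\hat G_\mu$ be the cubic Taylor polynomials at $\bar x$, and put $\mathbf u=(x-\bar x)\otimes(x-\bar x)$. The entries of $\mathbf M_\mu(\theta,\hat Y_x)-\hat G_\mu\hat G_\mu^{\mathsf T}$ are $O(|x-\bar x|^4)$. This matrix can thus be written as $(\mathbf u\otimes I)^{\mathsf T}H_\mu(\mathbf u\otimes I)$ with $H_\mu$ symmetric and polynomial. For $L=\hat Y+N|\mathbf u|^2L^\circ$,

$$\mathbf M_\mu(\theta,L_x)=\hat G_\mu\hat G_\mu^{\mathsf T}+(\mathbf u\otimes I)^{\mathsf T}\big(H_\mu+N\,I\otimes A_\mu\big)(\mathbf u\otimes I).$$

For large $N$, the middle matrix is positive definite on $X$, so it lies in $Q$ by the Scherer–Hol theorem. Hence $L$ is a response, and $L_x-Y_x=O(|x-\bar x|^4)$. ∎

### Proof of Lemma 2

Let $\mathfrak m_i$ be the ideal of $x_i$. The entries of

$$\mathbf u=(x-x_1)\otimes\cdots\otimes(x-x_m)$$

generate the ideal $\mathfrak a=\bigcap_i\mathfrak m_i$. Also $\mathfrak a^3=\bigcap_i\mathfrak m_i^3$ and $|\mathbf u|^2=\prod_i|x-x_i|^2$.

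Let $q_i\in\mathcal C$ be the local certificates. By the Chinese remainder theorem, choose polynomials $e_i$ with $e_i\equiv1$ modulo $\mathfrak m_i^3$ and $e_i\in\mathfrak m_j^3$ for $j\ne i$. Then $q=\sum_ie_i^2q_i$ lies in $\mathcal C$, and $f-q$ has a nondegenerate zero at every $x_i$.

The derivative of $\mathbf u$ at each $x_i$ is injective. By interpolation, there is a symmetric polynomial matrix $G_0$, positive definite at every $x_i$, with $f-q-\mathbf u^{\mathsf T}G_0\mathbf u\in\mathfrak a^3$. This remainder equals $\mathbf u^{\mathsf T}G_1\mathbf u$ for a symmetric $G_1$ with entries in $\mathfrak a$. With $G=G_0+G_1$,

$$f=q+\mathbf u^{\mathsf T}G\mathbf u,\qquad G(x_i)\succ0\text{ for all }i.$$

For $m=0$, take $\mathbf u=1$, $q=0$ and $G=f$.

Choose $R>\max_E|\mathbf u|^2$ and put $\sigma=(1-|\mathbf u|^2/R)^{2j}$. Then $1-\sigma=|\mathbf u|^2\chi$, where $\chi$ is a polynomial with $\chi\ge1/R$ on $E$. Consequently,

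$$f=\sigma q+\mathbf u^{\mathsf T}H\mathbf u,\qquad H=\sigma G+\chi fI.$$

On the part of $E$ where $G\succ0$, we have $H\succ0$. The rest of $E$ is compact and contains no $x_i$. There, $f$ is bounded away from zero and $\sigma\to0$ uniformly as $j\to\infty$. So for large $j$ and small $\epsilon>0$, we have $H-\epsilon I\succ0$ on $E$.

By compactness, this remains true on the set defined by some finitely many elements of $\mathcal C$, including a ball constraint. The Scherer–Hol theorem gives $\mathbf u^{\mathsf T}(H-\epsilon I)\mathbf u\in\mathcal C$. Since $\sigma$ is a square, $f-\epsilon|\mathbf u|^2\in\mathcal C$. ∎

### Proof of Lemma 4

As $\alpha$ ranges over the worst cases, the vectors $a+g(\theta,\alpha)$ form a compact set. In the moving case this uses the continuity of the multipliers under linear independence.

Suppose the convex hull of this set misses the cone of the active gradients $\nabla k_z(\theta)$. By separation, there is a direction $e$ with $\nabla k_z^{\mathsf T}e\ge0$ for all active $z$ and $(a+g(\theta,\alpha))^{\mathsf T}e<0$ for all worst cases. Assumption 2 gives points $\theta_j=\theta+\tau_je+o(\tau_j)$ in $\mathcal M$ with $\tau_j\downarrow0$.

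Let $\alpha_j$ be a worst case at $\theta_j$, and pass to a subsequence with $\alpha_j\to\bar\alpha$. Then $\bar\alpha$ is a worst case at $\theta$.

In the fixed case, put $\alpha_j'=\alpha_j$. In the moving case, linear independence gives $\alpha_j'=\alpha_j+O(\tau_j)$ such that $d_\mu(\theta,\alpha_j')=d_\mu(\theta_j,\alpha_j)$ for all constraints active at $(\theta,\bar\alpha)$. In both cases $\alpha_j'\in\mathcal S_\theta$ for large $j$. Expanding $J$ in the fixed case, or the inner Lagrangian at $\bar\alpha$ in the moving case, we get

$$-a^{\mathsf T}(\theta_j-\theta)\le\widetilde J(\theta_j)-\widetilde J(\theta)\le J(\theta_j,\alpha_j)-J(\theta,\alpha_j')=\tau_j\,g(\theta,\bar\alpha)^{\mathsf T}e+o(\tau_j).$$

Thus $(a+g(\theta,\bar\alpha))^{\mathsf T}e\ge0$, a contradiction. Carathéodory's theorem now gives (4). ∎
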